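# Metropolis-Adjusted Diffusion Models for Arbitrary Data: Optimal Cost and Universal Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model supplies scores, whereas a Metropolis–Hastings (MH) step asks for a ratio of densities. The existing exact way to bridge this gap, a two-coin Bernoulli factory, has a cost exponential in the squared length of the proposed move. We determine the true cost. For every data distribution and every proposal, the exact MH decision can be taken with $O(1+\sqrt{J\log(2+J)})$ expected score queries, where $J$ is the symmetrised KL divergence between the denoising posteriors at the two points. We prove a matching lower bound, including the logarithm. It covers all adaptive randomised algorithms that query the exact score at the current noise level, even those allowed to miss the acceptance probability by $1/4$.

We then study how far an adjusted corrector can move. For data of effective dimension $k$ in $\mathbb R^d$, the largest Langevin step size that works for all such data at most noise levels has order $\min\{k^{-1/2},d^{-1/3}\}$. At most levels, the classical optimal acceptance rates $0.574$ and $0.347$ hold for all data with $k=o(d^{2/3})$, and this threshold is sharp. Finally, we give an exactly reversible corrector that, at most levels, moves as far as the noise itself using $O(\sqrt{k\log k})$ queries. No smoothness, log-concavity or product structure is assumed.

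## 1 Introduction

Predictor–corrector samplers for diffusion models alternate between lowering the noise level and running a Markov chain at the new level (Song et al., 2021). That chain should preserve the current marginal $p_t$. An accept–reject step would ensure this, but it depends on the ratio $p_t(\tilde x)/p_t(x)$, and the model provides only $\nabla\log p_t$.

Lam et al. (2026) showed that scores suffice. Their two-coin algorithm realises Barker's acceptance probability exactly, using at most $2Ce^{2C}$ expected queries. Here $C$ is at least half the squared length of the move, measured in noise standard deviations. This confines their Langevin corrector to step sizes of about $1/d$, as for a random walk. Their scaling analysis, carried out for a Gaussian target, recommends the step size $d^{-1/3}$, at which the cost bound is exponential in $d^{2/3}$. They leave efficient exact subroutines to future work.

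Two questions therefore remain. How many score evaluations is one Metropolis decision really worth? And if long moves become affordable, will they be accepted on realistic data, which may be singular and have exponentially many modes?

We answer both. The starting point is an observation of Lam et al.: up to a known linear term, the score of any diffusion marginal is monotone along lines. We use the stronger fact that it is the logarithmic derivative of a Laplace transform. A small increment of the score between two points then certifies analytic behaviour between them, whatever the data.

Our contributions are the following.

- We give an exact MH or Barker decision for any proposal, with expected cost $O(1+\sqrt{J\log(2+J)})$, where $J\le 2C$ (Theorem 3.2).
- We show that this cost is optimal up to a constant factor, even for rough approximations of the acceptance probability (Theorem 3.3). For data and points in $[0,1]^d$ at unit noise, one decision costs $\Theta(\sqrt{d\log d})$ queries in the worst case.
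- We find the sharp Langevin step size for arbitrary data, and the sharp range of effective dimensions in which Gaussian optimal scaling is universal (Theorems 5.1 and 5.2).
- We construct an exact corrector whose cost per long move does not depend on the ambient dimension (Theorem 5.3).

## 2 Background and Setup

### 2.1 Diffusion marginals

Let $X_0\sim p_{\rm data}$ on $\mathbb R^d$ and $X_t=X_0+\sqrt t\,\xi$, with $\xi$ an independent standard Gaussian. Other linear noise schedules are rescalings of this one. Write $p_t$ for the density of $X_t$ and $s(\cdot,t)=\nabla\log p_t$. Define

$$m(x)=\mathbb E[X_0\mid X_t=x],\qquad \Sigma(x)=\operatorname{Cov}(\xi\mid X_t=x).$$

We omit $t$ when it is fixed. Tweedie's identities give

$$s(x)=\frac{m(x)-x}{t},\qquad \nabla m=\Sigma,\qquad t|s(x)|^2=\mathbb E[\,|\xi|^2\mid X_t=x]-\operatorname{tr}\Sigma(x).\tag{1}$$

Set $k_t=\mathbb E\operatorname{tr}\Sigma(X_t)$ and $F_t=\mathbb E\|\Sigma(X_t)\|_F^2$. We call $k_t$ the *effective dimension*. It is the minimum mean squared denoising error divided by $t$. By (1), $t\,\mathbb E|s|^2=d-k_t$, so $k_t\le d$. Data in a $k$-dimensional subspace have $k_t\le k$, and data with $N$ atoms have $k_t\le2\log N$ by the I–MMSE formula (Guo et al., 2005).

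For data with finite second moment we use the known identity

$$\frac{d}{dt}(t\,k_t)=F_t\tag{2}$$

(see Benton et al., 2024).

### 2.2 Adjusted correctors

Given a state $x$ and a proposal $\tilde x$, let $r=p_t(\tilde x)/p_t(x)$ and $R=Hr$, where $H>0$ is the known ratio of reverse to forward proposal densities. The MH and Barker rules accept with probabilities $1\wedge R$ and $R/(1+R)$. The Metropolis-adjusted Langevin algorithm (MALA) proposes $\tilde x=x+\frac h2s(x)+\sqrt h\,z$, with $z$ standard Gaussian.

A *query* returns the exact value of $s(\cdot,t)$ at one point. We count queries and allow exact real arithmetic.

## 3 Exact Metropolis–Hastings at Optimal Cost

This section makes no assumption on $p_{\rm data}$.

### 3.1 The density ratio as a Laplace transform

Put $\Delta=\tilde x-x$. Expanding the Gaussian kernel gives

$$\frac{p_t(x+u\Delta)}{p_t(x)}=Z(u)\,e^{-u^2|\Delta|^2/(2t)},\qquad Z(u)=\mathbb E\big[e^{u\langle X_0-x,\Delta\rangle/t}\mid X_t=x\big].$$

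The moment generating function $Z$ is finite on $\mathbb R$, and hence entire. Its logarithmic derivative

$$f(u)=\langle s(x+u\Delta),\Delta\rangle+u|\Delta|^2/t$$

is nondecreasing and costs one query to evaluate. We have $\log r=\int_0^1f-|\Delta|^2/(2t)$. The difficulty of this integral is governed by

$$J=f(1)-f(0)=\langle m(\tilde x)-m(x),\Delta\rangle/t .$$

This is the sum of the two KL divergences between the posteriors of $X_0$ at $x$ and $\tilde x$. It is known from the two endpoint scores. The constant of Lam et al. is $C=J/2+|\Delta|^2/(2t)$.

### 3.2 A deterministic estimate with guaranteed error

Zeros of $Z$ near the real axis can make $f$ hard to approximate by polynomials. We therefore approximate $Z$ itself, using the linear equation $Z'=fZ$.

**Algorithm 1** (precision $n\ge8$). Starting from $[0,1]$, process dyadic intervals $[c-\rho,c+\rho]$ as follows.

1. Call the interval *flat* if $[c-3\rho,c+3\rho]\subset[0,1]$ and $6\rho\,(f(c+3\rho)-f(c-3\rho))\le n$. In that case put $g(v)=\rho\,(f(c+\rho v)-f(c))$. Among polynomials of degree at most $4n$ with $P(0)=1$, choose one minimising
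$$\sum_{i=1}^{8n}\big(P'(v_i)-g(v_i)P(v_i)\big)^2,$$
where the $v_i$ are the Chebyshev nodes in $[-1,1]$. Record $2\rho f(c)+\log(P(1)/P(-1))$.
2. If the interval is not flat and has length $2^{-n}$, record $2\rho f(c)$.
3. Otherwise, bisect it and process both halves.

Return $\hat L_n$, the sum of the recorded values minus $|\Delta|^2/(2t)$.

The next proposition bounds the error and the cost (see proof in Appendix A.1).

**Proposition 3.1.** *Algorithm 1 uses $O(\sqrt{Jn}+n^2)$ queries, and $|\hat L_n-\log r|\le(1+J)2^{-n}$.*

### 3.3 An exact accept–reject algorithm

An accept–reject step only needs to know on which side of a random threshold $\log r$ lies.

**Algorithm 2.**

1. Draw $U$ uniformly from $(0,1)$. Set $\Theta=\log U-\log H$ for MH, or $\Theta=\log\frac U{1-U}-\log H$ for Barker.
2. Let $n_0=8+\lceil\log_2(1+J)\rceil$. Compute $\hat L_n$ for $n=n_0,2n_0,4n_0,\dots$ until $|\hat L_n-\Theta|>(1+J)2^{-n}$.
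3. Accept if $\hat L_n>\Theta$, and reject otherwise.

**Theorem 3.2.** *For all data, $t$, $x$, $\tilde x$ and $H$, Algorithm 2 terminates almost surely and accepts with exactly the MH (or Barker) probability. Its expected number of queries is*

$$O\big(1+\sqrt{J\log(2+J)}\big).$$

*With probability at least $1-\delta$ it uses $O(\sqrt{JL}+L^2)$ queries, where $L=\log((2+J)/\delta)$. All constants are absolute.*

The proof is in Appendix A.2. Deterministic error bounds can be added, so the same method gives exact decisions for composed or guided targets $\prod_i(p_t^{(i)})^{a_i}$, with exponents of either sign.

### 3.4 A matching lower bound

**Theorem 3.3.** *There are absolute constants $c,D_0>0$ with the following property. Fix $d\ge1$, $t>0$ and points $x,\tilde x$ with $D=|\tilde x-x|^2/t\ge D_0$, and let $H=1$. Consider a randomised algorithm making adaptive exact queries to $s(\cdot,t)$. Suppose that, for every data distribution supported on the segment $[x,\tilde x]$, its acceptance probability is within $1/4$ of the MH (or Barker) probability. Then, on one of these distributions, its expected number of queries is at least*

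$$c\sqrt{D\log D}.$$

All these distributions have $J\le D$ and $C\le D$, so Theorem 3.2 is optimal. In the worst case, exactness costs only a constant factor more than a crude approximation.

The obstacle in the proof (Appendix B) is that scores are analytic and replies have infinite precision. A change to the data, however far from the queries, will generally alter every reply. We construct a linear flow on data distributions that keeps all replies exactly fixed and changes $\log r$ at nearly unit speed. We then show that a suitable prior is almost insensitive to this flow.

## 4 Related work

**Adjustment from scores.** Lam et al. (2026) build on the two-coin method of Gonçalves et al. (2017). The first-order rejection sampler of Chen et al. (2026a) also uses a Poisson product, with a cost exponential in the range of its estimator. Sjöberg et al. (2026) use fixed quadrature rules, which are biased, and Du et al. (2023) train an energy. Piecewise deterministic samplers (Bouchard-Côté et al., 2018) are exact and use only gradients, but they do not decide on a given proposal.

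**Ingredients of the algorithm.** Refining bounds until they separate from a random threshold is classical (Devroye, 1986; Łatuszyński et al., 2011). Square-root partitions for a convex log-partition function appear in Štefankovič et al. (2009). Our algorithm adds a local solver whose error is certified by score values alone.

**Query complexity of sampling.** Approximate sampling of arbitrary data is possible with $\tilde O(\sqrt d)$ queries (Chen et al., 2026b; Wang and Zhang, 2026). These guarantees do not give exact invariance. The matching lower bound of Xun and Price (2026) allows queries at all noise levels and relies on perturbing the score. Ours concerns one level and exact replies. Its two-sided deformation is borrowed from Pfister's (1981) proof of the Mermin–Wagner theorem.

**Optimal scaling.** The exponent $1/3$ and the rate $0.574$ are due to Roberts and Rosenthal (1998) for product targets. Pillai et al. (2012) extend them to regular changes of a Gaussian measure, and Lam et al. obtain $0.347$ for Barker's rule. Chewi et al. (2021) and Wu et al. (2022) establish the exponent $1/2$ for smooth strongly log-concave targets. We take from Chewi et al. the comparison of the proposal with a reversible diffusion. Our counterexample uses random codebooks of many sizes, as Wang and Zhang (2026) do for another purpose. Adjusting a whole kinetic trajectory follows Riou-Durand and Vogrinc (2022).

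## 5 Scaling guarantees for arbitrary data

We now assume only that the data have a finite second moment, on which no bound depends. Fix $T>0$ and a number $k\ge\max\{2,k_{2T}\}$. For $d\ge2$, the choice $k=d$ is always allowed. Write $\operatorname{avg}$ for the uniform average over $t\in[T,2T]$. By (2),

$$k_t\le2k\ \text{ on }[T,2T],\qquad \operatorname{avg}F_t\le2k.\tag{3}$$

### 5.1 Langevin correctors

Let $\mathrm{Acc}_t(\eta)$ be the stationary acceptance rate of MALA on $p_t$ with step size $h=\eta t$. Barker's rate lies between this and half of it. The next two theorems are proved in Appendix C.

**Theorem 5.1.**

*(i) For all data and $\eta\le1/2$,*

$$\operatorname{avg}\mathrm{Acc}_t(\eta)\ge1-\eta\sqrt k-\tfrac12\eta^{3/2}\sqrt d .$$

*(ii) There are absolute $c,\eta_0>0$ such that, for every integer $k\le d$ and $1/k\le\eta\le\eta_0$, some data in a $k$-dimensional subspace satisfy $\operatorname{avg}\mathrm{Acc}_t(\eta)\le e^{-c\eta^2k}$.*

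*(iii) In the same range, some such data satisfy $\mathrm{Acc}_T(\eta)\le e^{-c\eta^{3/2}k}$.*

A point mass has Gaussian marginals and already requires $\eta=O(d^{-1/3})$. Parts (i) and (ii) therefore identify the universal step size as $\min\{k^{-1/2},d^{-1/3}\}$. Part (iii) shows that the average over levels cannot be removed.

When the second term is the smaller one, the whole Gaussian limit survives.

**Theorem 5.2.** *Take any sequence of data distributions with $k=o(d^{2/3})$ as $d\to\infty$, and let $\eta=\ell^2d^{-1/3}$ for fixed $\ell>0$. For $t$ outside a vanishing fraction of $[T,2T]$, the stationary MALA proposal satisfies*

$$\log R\ \Rightarrow\ \mathcal N(-\ell^6/32,\ \ell^6/16).$$

*Moreover, if $t$ is uniform on $[T,2T]$, then $J=O_P(1+kd^{-1/3})$.*

Since $|\Delta|^2/(hd)\to1$ in $L^1$, the expected squared jump has the same limit in $\ell$, after rescaling, as for a Gaussian target. It is maximised at acceptance rate $0.574$ for MH and $0.347$ for Barker. If instead $k/d^{2/3}\to\infty$, Theorem 5.1(ii) gives data whose average acceptance rate tends to zero for every $\ell$.

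When $k=O(d^{1/3})$, Algorithm 2 makes this optimally tuned step exact with $O_P(1)$ queries. The two-coin bound for the same step is exponential in $d^{2/3}$.

### 5.2 An exact corrector with long moves

Theorem 3.2 lets us adjust a long trajectory with a single decision. Consider the kinetic Langevin diffusion

$$dY_u=\sqrt t\,V_u\,du,\qquad dV_u=\Big(\frac{m(Y_u)-Y_u}{\sqrt t}-V_u\Big)du+\sqrt2\,dB_u,\tag{4}$$

whose stationary law is $p_t\otimes\mathcal N(0,I)$.

**Algorithm 3** (tolerance $\delta\in(0,1)$).

1. Let $N=\lceil2\sqrt k/\delta\rceil$. From $y_0=x$ and $v_0\sim\mathcal N(0,I)$, take $N$ steps of (4) of length $1/N$, freezing $m$ at the start of each. Each step has an explicit nondegenerate Gaussian density.
2. Let $\omega=(y_i,v_i)_{i=0}^N$, and let $\omega^*=(y_{N-i},-v_{N-i})_{i=0}^N$ be its reversal. Put $\tilde x=y_N$ and $H=q(\omega^*)/q(\omega)$, where $q$ is the density of a path given its first position.
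3. Reject if $J>6k/\delta$. Otherwise decide by Algorithm 2 with the MH rule.

**Theorem 5.3.** *Algorithm 3 is exactly $p_t$-reversible for all data and all $t$. From every state its expected number of queries is*

$$O\Big(\sqrt k/\delta+\sqrt{(k/\delta)\log(k/\delta)}\Big).$$

*In stationarity, the total variation distance between the law of two consecutive states and the law of $(Y_0,Y_1)$ has average at most $\delta$. For $\delta=1/100$, the expected squared jump divided by $t$ has average at least $d/4$.*

The proof is in Appendix D. The squared jump per query is of order at least $td/\sqrt{k\log k}$. For the two-coin corrector with $h\asymp t/d$, it is $O(t)$.

## 6 Conclusion

An exact Metropolis decision in a diffusion model has worst-case cost of order $\sqrt{J\log J}$. This makes long moves affordable, and at most noise levels they are accepted without any regularity of the data.

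The results have limits. They assume exact scores and real arithmetic, and we have run no experiments. The lower bound concerns a worst-case pair of points and queries at one noise level, so it does not show that Algorithm 3 is optimal among all exact correctors. Section 5 controls acceptance and movement in stationarity, and makes no claim about mixing between separated modes. The sharp step size at the single worst noise level remains open.

## A Proofs for the exact algorithm

### A.1 Proof of Proposition 3.1

**Error on a flat interval.** Let

$$Y(v)=\exp\int_0^vg=Z(c+\rho v)\,e^{-\rho vf(c)}/Z(c).$$

The integral of $f$ over the interval is $2\rho f(c)+\log(Y(1)/Y(-1))$. The function $Y$ is the moment generating function of a centred variable. Flatness gives $|g|\le n/6$ on $[-3,3]$. Hence $Y\ge1$ on the real line, and $|Y(v)|\le Y(\operatorname{Re}v)\le e^{n/2}$ for complex $|v|\le3$.

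Put $q=4n$, and let $Q$ be the Taylor polynomial of $Y$ at $0$ of degree $q$. By Cauchy's estimates, on $[-1,1]$,

$$|Q-Y|\le e^{n/2}3^{-q},\qquad |Q'-Y'|\le q\,e^{n/2}3^{-q}.$$

Since $Y'=gY$, it follows that

$$\tfrac12\le Q\le2e^{n/2},\qquad |Q'-gQ|\le\epsilon:=2q\,e^{n/2}3^{-q}.$$

The polynomial $Q$ is admissible in the least-squares problem. Thus $|P'-gP|\le\sqrt{2q}\,\epsilon$ at each of the $2q$ nodes.

Let $\theta=\max_{[-1,1]}|P/Q|$, and consider

$$W=P'Q-PQ'=Q\,(P'-gP)-P\,(Q'-gQ).$$

At the nodes, $|W|\le2e^{n/2}\epsilon(\sqrt{2q}+\theta)$. The degree of $W$ is less than $2q$, and the Lebesgue constant of the nodes is at most $2q$. Using $(P/Q)'=W/Q^2$ and $P(0)=Q(0)=1$, we obtain

$$|P/Q-1|\le\gamma(\sqrt{8n}+\theta)\ \text{ on }[-1,1],\qquad \gamma=512\,n^2(e/81)^n.$$

For $n\ge8$ we have $\gamma(\sqrt{8n}+2)\le4^{-n}/16$. The last display therefore gives first $\theta\le2$, and then $|P/Q-1|\le4^{-n}/16$. Also $|Q/Y-1|\le4^{-n}/16$. So $P$ is positive on $[-1,1]$, and the recorded value has error at most $4^{-n}$.

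**Total error.** There are at most $2^n$ flat intervals, and together they contribute at most $2^{-n}$. By monotonicity, an interval handled in step 2 has error at most $2^{-n}$ times the increment of $f$ across it. These increments sum to at most $J$.

**Cost.** Among the $2^j$ dyadic intervals of length $2^{-j}$, at most two touch an endpoint of $[0,1]$. For the others, the increments of $f$ over the tripled intervals sum to at most $3J$. Such an interval fails to be flat only if this increment exceeds $n2^j/3$. The number of bisections is therefore at most

$$\sum_{j<n}\Big(2+\min\big\{2^j,\ 9J2^{-j}/n\big\}\Big)\le2n+12\sqrt{J/n}.$$

Each processed interval uses at most $8n+3$ queries. ∎

### A.2 Proof of Theorem 3.2

By Proposition 3.1, whenever the algorithm stops it accepts exactly when $\log r>\Theta$. This event has the required probability.

The estimates $\hat L_n$ are deterministic, and $\Theta$ has density at most one. So the round with precision $n$ is inconclusive with probability at most $2(1+J)2^{-n}$. For $n=2^in_0$, this is at most $2\cdot2^{-8\cdot2^i}$, and the round costs $O(4^i(\sqrt{Jn_0}+n_0^2))$. Summing proves termination and the expected bound, because $n_0^2=O(1+\sqrt J)$.

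With probability at least $1-\delta$, the last precision used is $O(L)$. The cost bounds of the rounds grow geometrically, which gives the tail bound. ∎

## B Proof of Theorem 3.3

### B.1 Reduction to polynomials

For data on a line, the component of the score orthogonal to the line is known. The remaining component depends only on the projection of the query. We may thus take $d=t=1$, $x=0$ and $\tilde x=\sqrt D$. Put

$$K=\lfloor\sqrt{(D/2)\log D}\rfloor,\qquad \beta=D/K^2=\frac{1+o(1)}{\log K},\qquad N=\lfloor K/5000\rfloor .$$

All limits are as $D\to\infty$, uniformly over algorithms.

Place masses proportional to $w_j>0$ at the points $j\sqrt\beta$, for $0\le j\le K$. Then

$$p_1(y)\propto e^{-y^2/2}P(e^{\sqrt\beta y}),\qquad P(z)=\sum_{j=0}^Kw_je^{-\beta j^2/2}z^j .$$

We identify $w$ with $P$. A query at $y=u\sqrt\beta$ is equivalent to observing $P'(z)/P(z)$ at $z=e^{\beta u}$.

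Suppose that the expected cost is at most $N/100$ on every instance. Stopping after $N$ queries changes each acceptance probability by at most $0.01$. The stopped algorithm therefore satisfies

$$\mathbb P(\text{accept})\ge0.72\ \text{ if }\log r\ge4,\qquad \mathbb P(\text{accept})\le0.28\ \text{ if }\log r\le-4.\tag{5}$$

By padding, we may assume that it makes exactly $N$ distinct queries $z_i=e^{\beta u_i}$. Once its random seed is fixed, each query is a Borel function of the earlier replies $f_i=P'(z_i)/P(z_i)$.

### B.2 A flow that preserves all replies

**Lemma B.1.** *Let $K$ be large and $\varepsilon=K^{-0.9}$. For any distinct $u_1,\dots,u_N$ there is a linear map $G$ on polynomials of degree at most $K$, depending measurably on the $u_i$, with the following properties.*

*(a) There are numbers $\mu_i$ such that $GP\equiv\mu_iP \pmod{(z-z_i)^2}$ for every $P$ and $i$.*

*(b) In the coordinates $w$, we have $G=\operatorname{diag}(\lambda_j)+E$, where $\lambda_0=0$, $\lambda_K=1$, $|\lambda_j-\lambda_{j-1}|\le4/K$, and*

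$$\sum_l|E_{jl}|\,(1+|j-l|)\,e^{\beta|j-l|}\le\varepsilon\quad\text{for every }j.$$

*Proof.* Call an integer $a\in[K/4,3K/4]$ *sparse* if, for every $i$, the $i$-th nearest of $u_1,\dots,u_N$ is at distance at least $100i$ from $a$.

If $a$ is not sparse, some interval $[a-100i,a+100i]$ contains at least $i$ queries. By Vitali's lemma, the triples of a disjoint subfamily of these intervals cover all such $a$. So at most $601N$ integers in the range fail to be sparse, and at least $K/4$ are sparse.

Fix a sparse $a$, and put $\zeta=ze^{-\beta a}$ and $\zeta_i=e^{\beta(u_i-a)}$. Then $P=e^{\beta a^2/2}\zeta^aQ$, where

$$Q(\zeta)=\sum_jw_je^{-\beta(j-a)^2/2}\zeta^{j-a}.$$

Define

$$M(\zeta)=\prod_{u_i<a}(1-\zeta_i/\zeta)^2\prod_{u_i>a}(1-\zeta/\zeta_i)^2 .$$

Expand $Q/M$ in a Laurent series on the unit circle. Let $[Q/M]_+$ contain its positive powers, and let $[Q/M]_-$ contain the rest. Set

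$$\Pi_aQ=M\,[Q/M]_+=Q-M\,[Q/M]_- .\tag{6}$$

The first expression is holomorphic for $0<|\zeta|\le1$ and has a double zero at each $\zeta_i<1$. The second is holomorphic for $1\le|\zeta|<\infty$ and agrees with $Q$ in value and derivative at each $\zeta_i>1$. Their behaviour at $0$ and $\infty$ shows that $\Pi_aQ$ is a Laurent polynomial with powers between $-2N$ and $\max\{K-a,2N\}$. Since $2N\le K/4$, the map $\Pi_a$ acts on our space. It satisfies (a) with $\mu_i=\mathbf 1\{u_i>a\}$.

We next bound its entries. Put $b=100\beta$ and $A=e^{\pi^2/(3b)}$, so that $A^2\le K^{0.07}$ for large $K$. By sparseness, the absolute values of the Laurent coefficients of $1/M$ sum to at most

$$\prod_{i\ge1}(1-e^{-bi})^{-2}\le\exp\Big(-\frac2b\int_0^\infty\log(1-e^{-y})\,dy\Big)=A.$$

On the circles $|\zeta|=e^{\pm\vartheta}$, with $\vartheta\ge0$,

$$|M|\le\prod_{i\ge1}(1+e^{\vartheta-bi})^2\le\exp\Big(\frac2b\int_{-\infty}^{\vartheta}\log(1+e^y)\,dy\Big)\le A\,e^{\vartheta^2/b}.$$

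Cauchy's estimate with $\vartheta=b|\nu|/2$ bounds the coefficient of $\zeta^\nu$ in $M$ by $Ae^{-b\nu^2/4}\le Ae^{-\beta\nu^2}$.

To compute the coefficient of $\zeta^{j-a}$ in (6), use the first expression when $j\le a$ and the second when $j>a$. In both cases only coefficients of $M$ with $|\nu|\ge|j-a|$ occur. In the coordinates $w$, this gives

$$\big|(\Pi_a)_{jl}-\mathbf 1\{j=l>a\}\big|\le A^2e^{-\beta(j-a)^2/2}\,e^{-\beta(l-a)^2/2}.$$

Let $G$ be the average of $\Pi_a$ over sparse $a$, and let $\lambda_j$ be the fraction of sparse $a$ below $j$. Property (a) and the claims about $\lambda$ follow. Summing the last display over $a$ gives

$$|E_{jl}|=O\big(K^{-0.93}\beta^{-1/2}\big)\,e^{-\beta(j-l)^2/4}.$$

The sum in (b) is thus $O(K^{-0.93}\beta^{-3/2})$, which is at most $\varepsilon$ for large $K$. ∎

Fix the seed, and write $f=(f_1,\dots,f_N)$ for the replies on input $P$. The queries, and hence $G$, are functions of $f$. Define $\Phi_\theta(P)=e^{\theta G}P$ for $\theta\in\mathbb R$.

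By (a), this multiplies both $P(z_i)$ and $P'(z_i)$ by $e^{\theta\mu_i}$. By induction on $i$, the algorithm makes the same queries on $\Phi_\theta P$, receives the same replies and reaches the same decision. In particular, $\Phi_\theta$ is a Borel bijection with inverse $\Phi_{-\theta}$ on the set of polynomials that vanish at none of their queries.

**Lemma B.2.** *There is a real function $\gamma(f)$ such that, for every Borel subset $\mathcal E$ of this set and every density $\pi$,*

$$\int_{\Phi_\theta\mathcal E}\pi(P)\,dP=\int_{\mathcal E}\pi(\Phi_\theta P)\,e^{\theta\gamma(f(P))}\,dP.$$

*Proof.* Divide $P$ by $(z-z_1)^2$, divide the quotient by $(z-z_2)^2$, and continue. Let $P_N$ be the last quotient. Given the earlier remainders, $z_i$ is fixed, and the $i$-th division is a linear change of variables that preserves volume. The pair $(P(z_i),P'(z_i))$ is an affine function of the $i$-th remainder, with determinant $\prod_{j<i}(z_i-z_j)^4\neq0$.

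Apply Fubini's theorem at each step, and then substitute $P(z_i)=a_i$ and $P'(z_i)=f_ia_i$. For some positive function $c$, this gives

$$dP=c(f)\prod_i|a_i|\ df\,da\,dP_N .$$

For fixed $f$, the variables $(a,P_N)$ are linear coordinates on the subspace $V_f=\{P:P'(z_i)=f_iP(z_i)\text{ for all }i\}$. The map $G$ preserves $V_f$. So $e^{\theta G}$ multiplies volume there by $\exp(\theta\operatorname{tr}G|_{V_f})$, and it multiplies $\prod_i|a_i|$ by $\exp(\theta\sum_i\mu_i)$. Take $\gamma=\operatorname{tr}G|_{V_f}+\sum_i\mu_i$. ∎

### B.3 The prior and the contradiction

Write $L_j=\log w_j$, $\chi_0=L_0$ and $\chi_j=L_j-L_{j-1}$. Let the $\chi_j$ be independent $\mathcal N(0,K^{-0.2})$ variables. The density of $w$ satisfies

$$\log\pi=\text{const}-\tfrac12K^{0.2}\sum_j\chi_j^2-\sum_jL_j .$$

Call $w$ *regular* if every $|\chi_j|\le\beta/2$. This fails with probability smaller than any negative power of $K$.

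Follow the flow from a regular $w$. As long as every $|\chi_j|\le\beta$, we have $e^{L_l-L_j}\le e^{\beta|l-j|}$ and

$$\dot L_j=\lambda_j+\sum_lE_{jl}e^{L_l-L_j},\qquad \ddot L_j=\sum_lE_{jl}e^{L_l-L_j}(\dot L_l-\dot L_j).$$

Lemma B.1(b) gives, in turn,

$$|\dot L_j-\lambda_j|\le\varepsilon,\qquad|\dot\chi_j|\le3\varepsilon,\qquad|\ddot L_j|\le3\varepsilon^2 .$$

Since $\varepsilon=o(\beta)$, the weights stay positive and these bounds hold throughout $|\theta|\le11$. The second derivative of $\log\pi$ along the flow is therefore $O(K^{1.2}\varepsilon^2)=o(1)$. Hence

$$\pi(\Phi_{11}w)\,\pi(\Phi_{-11}w)\ge(1-o(1))\,\pi(w)^2 .$$

The two Jacobians in Lemma B.2 multiply to one. Applying Cauchy–Schwarz over both the seed and $w$, we obtain

$$\mathbb P(\Phi_{11}\mathcal E)\,\mathbb P(\Phi_{-11}\mathcal E)\ge(1-o(1))\,\mathbb P(\mathcal E)^2\tag{7}$$

for every event $\mathcal E$ on which $w$ is regular.

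Let $S=L_K-L_0$, which has law $\mathcal N(0,K^{0.8})$. An interval of length $1+o(1)$ in a bounded range has probability $(1+o(1))\varrho$, where $\varrho=(2\pi K^{0.8})^{-1/2}$. Along the flow, $|\dot S-1|\le2\varepsilon$. Whenever all $|\chi_j|\le\beta$,

$$r=\frac{\sum_jw_{K-j}e^{-\beta j^2/2}}{\sum_jw_je^{-\beta j^2/2}}=e^{S}\big(1+O(\sqrt\beta)\big).$$

Take $\mathcal E=\{w\text{ is regular},\ 5\le S\le6,\ \text{the algorithm accepts}\}$. Then:

- By (5), $\mathbb P(\mathcal E)\ge(0.72-o(1))\varrho$.
- On $\Phi_{11}\mathcal E$, the variable $S$ is within $o(1)$ of $[16,17]$. So $\mathbb P(\Phi_{11}\mathcal E)\le(1+o(1))\varrho$.
- On $\Phi_{-11}\mathcal E$, the variable $S$ is within $o(1)$ of $[-6,-5]$, we have $\log r\le-4$, and the algorithm accepts. By (5), $\mathbb P(\Phi_{-11}\mathcal E)\le(0.28+o(1))\varrho$.

These bounds contradict (7), because $0.28<0.72^2$. The expected cost therefore exceeds $N/100$ on some instance. ∎

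## C Proofs for Langevin correctors

### C.1 Proof of Theorem 5.1(i)

Rescale the level $t$ to one, so that $h=\eta$. A star denotes exchange of $x$ and $\tilde x$, and $\tilde s=s(\tilde x)$. Let $\Gamma$ be the stationary law of the MALA pair $(x,\tilde x)$. Then $R=d\Gamma^*/d\Gamma$ and $1-\mathrm{Acc}_t=\|\Gamma-\Gamma^*\|_{\rm TV}$.

Put $\tau=-\log(1-h)\le2h$ and $\epsilon=1-\sqrt{1-h}\le h$, so that $h=2\epsilon-\epsilon^2$. Let $Y$ be the stationary diffusion

$$dY_u=\tfrac12(m(Y_u)-Y_u)\,du+dB_u .$$

It is reversible, so the law $\Gamma_0$ of $(Y_0,Y_\tau)$ is symmetric. The spectral theorem and $1-e^{-y}\le y$ give

$$\mathbb E|g(Y_u)-g(Y_0)|^2\le u\,\mathbb E\|\nabla g\|_F^2\qquad\text{for }g\in H^1(p_t).\tag{8}$$

Freezing $m$ at $Y_0=x$ produces the pair $\tilde x=x+\epsilon s(x)+\sqrt h\,z$. Call its law $\Gamma_1$. By Girsanov's theorem, with the usual localisation, and by (8),

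$$\mathrm{KL}(\Gamma_0\|\Gamma_1)\le\frac18\int_0^\tau uF_t\,du\le\frac{h^2F_t}4.\tag{9}$$

The proposals in $\Gamma$ and $\Gamma_1$ have equal variance, and their means differ by $\epsilon^2s/2$. Thus

$$\mathrm{KL}(\Gamma\|\Gamma_1)=\frac{\epsilon^4}{8h}\,\mathbb E|s|^2\le\frac{h^3d}8.\tag{10}$$

By the symmetry of $\Gamma_0$ and Pinsker's inequality,

$$1-\mathrm{Acc}_t\le2\|\Gamma-\Gamma_0\|_{\rm TV}\le h\sqrt{F_t/2}+\tfrac12h^{3/2}\sqrt d .$$

Average this using (3) and Jensen's inequality. ∎

### C.2 Proof of Theorem 5.2

**The size of $J$.** Let $\phi(u)=\mathbb E\langle s(Y_0),s(Y_u)\rangle$. Since $\mathbb E\|\nabla s\|_F^2\le d+F_t$, inequality (8) gives

$$\phi(u)\ge d-k_t-\tfrac u2(d+F_t).$$

Under $\Gamma_0$ we have $B_\tau=\Delta-\frac12\int_0^\tau s(Y_u)\,du$. Time reversal changes the sign of $\Delta$ and preserves the integral, so the two terms are orthogonal in $L^2$. Therefore

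$$\mathbb E|\Delta|^2=\tau d-\tfrac12\int_0^\tau(\tau-u)\phi(u)\,du .$$

Reversibility also gives $\mathbb E\langle\tilde s-s,\Delta\rangle=-2\,\mathbb E\langle s,\Delta\rangle=-\int_0^\tau\phi$. Since $J=|\Delta|^2+\langle\tilde s-s,\Delta\rangle$, we obtain

$$\mathbb E_{\Gamma_0}J\le\Big(\tau+\frac{\tau^2}4\Big)k_t+\Big(\frac{\tau^2}4+\frac{\tau^3}{24}\Big)F_t+\frac{\tau^3d}{24}.\tag{11}$$

Let $t$ be uniform on $[T,2T]$. By (3) and (11), $J=O_P(1+kd^{-1/3})$ under $\Gamma_0$. The average of (9) tends to zero, and (10) is bounded. So $\Gamma$ is contiguous to $\Gamma_0$, jointly with $t$, and the same bound holds under $\Gamma$.

**The limit.** By (3) and Markov's inequality, $k_t+F_t=o(d^{2/3})$ uniformly outside a vanishing fraction of levels. Fix a sequence of such levels and work under $\Gamma_1$. By (9), this law is within $o(1)$ in total variation of both $\Gamma_0$ and $\Gamma_1^*$.

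By (1), both $|s|^2$ and $|\tilde s|^2$ equal $d+o_P(d^{2/3})$. The same holds for $|z|^2$. By (11), $J=o_P(d^{1/3})$. The variable $G=\langle s,z\rangle/\sqrt d$ is asymptotically standard normal.

From $\sqrt h\,z=\Delta-\epsilon s$ and $\sqrt h\,z^*=-\Delta-\epsilon\tilde s$ we get

$$\sqrt{hd}\,(G+G^*)=|\Delta|^2-J-\epsilon(|s|^2+|\tilde s|^2).$$

Substitute $|\Delta|^2=\epsilon^2|s|^2+2\epsilon\sqrt{hd}\,G+h|z|^2$. The terms proportional to $d$ cancel, because $\epsilon^2+h=2\epsilon$. What remains is $o_P(d^{1/3})$, while $\sqrt{hd}=\ell d^{1/3}$. Hence $G^*=-G+o_P(1)$.

Let $\Lambda=d\Gamma/d\Gamma_1$ and $c=\ell^3/8$. The Gaussian shift formula gives

$$\log\Lambda=-\frac{\epsilon^2}{2\sqrt h}\langle s,z\rangle-\frac{\epsilon^4}{8h}|s|^2=-cG-\frac{c^2}2+o_P(1),$$

and likewise $\log\Lambda^*=cG-c^2/2+o_P(1)$. Since $R=(\Lambda^*/\Lambda)\,d\Gamma_1^*/d\Gamma_1$, we have $\log R=2cG+o_P(1)$. By Le Cam's third lemma, under $\Gamma$ this converges to $\mathcal N(-2c^2,4c^2)$. ∎

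### C.3 Proof of Theorem 5.1(ii) and (iii)

Take $T=1$ and $b=\lceil1/\eta\rceil\le k$, so that $1\le hb\le4$. Choosing $\eta_0$ small makes $b$ as large as needed. For (ii), let $\mathcal L=\{1,\dots,b\}$ and $t\in[1,2]$. For (iii), let $\mathcal L$ be the integers within $10\sqrt b$ of $b/2$, and let $t=1$.

On $\mathbb R^b$, define the random data distribution

$$\frac12\,\mathcal N(0,I)+\frac1{2|\mathcal L|}\sum_{l\in\mathcal L}2^{-l}\sum_{i=1}^{2^l}\delta_{y_{l,i}},$$

with independent standard Gaussian codewords $y_{l,i}$. We claim that, over the codewords and the stationary MALA pair,

$$\mathbb P(\log R\ge1)\ge c_1/|\mathcal L|\tag{12}$$

for an absolute $c_1>0$.

**The current state.** With probability $1/2$, the state $x$ is a noisy copy of a codeword $y$. Condition on this. The index $l$ of that codeword is uniform and independent of $(x,y)$. The other codewords remain independent standard Gaussians. Let $\varphi_t$ be the $\mathcal N(0,tI)$ density, and put

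$$\imath(x,y)=\log\frac{\varphi_t(x-y)}{\varphi_{1+t}(x)},\qquad u(\cdot)=\imath(\cdot,y)-l\log2-\log(2|\mathcal L|).$$

Then $p_t/\varphi_{1+t}=B+e^u$, where $B\ge1/2$ collects the Gaussian component and the other codewords.

The variable $\imath(x,y)$ has mean $\frac b2\log(1+1/t)$ and variance at most $2b$. Also $\nabla u(x)\sim\mathcal N(0,I/(t+t^2))$. So with probability at least $1/2$,

$$|\imath-\mathbb E\imath|\le4\sqrt b,\qquad|x|^2\le4b,\qquad b/8\le|\nabla u(x)|^2\le b.$$

On this event some $l\in\mathcal L$ gives $u(x)\in[-2,-1]$. That index occurs with probability $1/|\mathcal L|$. Fix such $x$, $y$ and $l$.

**The proposal.** First draw $\Delta\sim\mathcal N(0,hI)$ independently, without drift. The variable $a=\langle\nabla u(x),\Delta\rangle$ is centred Gaussian with variance at least $1/8$. For any fixed $A>0$ and large $b$, the event $\{a\ge A,\ |\Delta|^2\le5\}$ has probability at least $c(A)>0$.

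For a fixed point $x'$ and another codeword $y'$, the weight $e^{\imath(x',y')}$ has mean one. Under the law tilted by this weight, $\nabla_{x'}\imath(x',y')\sim\mathcal N(0,I/(t+t^2))$. Averaging over the other codewords therefore gives

$$\mathbb EB(x')\le1,\qquad\mathbb E|\langle\nabla B(x'),\Delta\rangle|\le|\Delta|,\qquad\mathbb E|\nabla B(x')|\le\sqrt b .$$

By Markov's inequality, with probability at least $1/2$, all three quantities are at most $12$ times these bounds at both $x$ and $\tilde x$. Then $|s|$ and $|\tilde s|$ are $O(\sqrt b)$.

The MALA ratio is

$$\log R=\Big[\log\frac{p_t(\tilde x)}{p_t(x)}-\frac12\langle s+\tilde s,\Delta\rangle\Big]+\frac h8\big(|s|^2-|\tilde s|^2\big).$$

The last term is $O(1)$. The Gaussian factor $\varphi_{1+t}$ contributes zero to the bracket. Since $\nabla^2u=-I/(t+t^2)$, we have $u(\tilde x)=a+O(1)$ and $\langle\nabla u(\tilde x),\Delta\rangle\le a$. The weight $e^u/(B+e^u)$ is at most $1/2$ at $x$ and at most $1$ at $\tilde x$. Hence

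$$\log R\ge a-\tfrac12\big(\tfrac a2+a\big)-O(1)=\tfrac a4-O(1),$$

with constants independent of $A$. Fix $A$ so that the right side is at least one.

This event has probability bounded below for the driftless proposal. Given the codewords, the likelihood ratio of the driftless proposal to the true one has second moment $e^{h|s(x)|^2/4}$ under the true proposal. This is $O(1)$ when $|s(x)|=O(\sqrt b)$. By Cauchy–Schwarz, the event also has probability bounded below for the true proposal. This proves (12).

**Many blocks.** Since $\mathbb ER=1$, inequality (12) gives

$$\mathbb E\sqrt R=1-\tfrac12\,\mathbb E(\sqrt R-1)^2\le1-c_2/|\mathcal L|.$$

Take the product of $\lfloor k/b\rfloor$ blocks with independent codewords, and set the remaining data coordinates to zero. The ratio $R$ factorises into independent terms. The term from the remaining coordinates has mean square root at most one. Using $1\wedge R\le\sqrt R$,

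$$\mathbb E\,\mathrm{Acc}_t(\eta)\le\exp\big(-c_2\lfloor k/b\rfloor/|\mathcal L|\big).$$

We have $|\mathcal L|=b$ in (ii) and $|\mathcal L|=O(\sqrt b)$ in (iii). In (ii), average over $t$ first. Then choose codewords that do at least as well as the expectation. ∎

## D Proof of Theorem 5.3

Rescale to $t=1$. Let $\Gamma(\omega)=p_t(y_0)q(\omega)$ and $\Gamma^*(\omega)=\Gamma(\omega^*)$.

**Exactness and cost.** Reversal is an involution that preserves volume, and $J$ is symmetric in the endpoints. By Theorem 3.2, accepted paths have density

$$\min\{\Gamma,\Gamma^*\}\,\mathbf 1\{J\le6k/\delta\}.$$

This density is invariant under reversal, which proves detailed balance. Computing the path, $H$ and $J$ takes $N+1$ queries. Theorem 3.2 bounds the rest.

**Comparison with the diffusion.** Let $\Gamma_0$ be the law of the stationary solution of (4) at the times $i/N$. This process is reversible up to a change of sign of the velocity, so $\Gamma_0^*=\Gamma_0$.

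Put $g_u=m(Y_u)-m(Y_0)$. Its derivative is $\Sigma(Y_u)V_u$, whose mean square is $F_t$. Hence $\mathbb E|g_u|^2\le u^2F_t$. Girsanov's theorem gives

$$\mathrm{KL}(\Gamma_0\|\Gamma)\le\frac N4\int_0^{1/N}u^2F_t\,du=\frac{F_t}{12N^2}.$$

**The size of $J$.** Under $\Gamma_0$,

$$J=\int_0^1\!\!\int_0^1\langle\Sigma(Y_u)V_u,V_v\rangle\,du\,dv .$$

By stationarity and reversal, the mean of the integrand is $c(|u-v|)$, where $c(v)=\mathbb E\langle\Sigma(Y_0)V_0,V_v\rangle$.

Let $\psi''+\psi'+\psi=0$, with $\psi(0)=0$ and $\psi'(0)=1$. The energy $\psi^2+\psi'^2$ is nonincreasing, so $|\psi'|\le1$. Variation of constants in (4) gives

$$V_v=\psi'(v)V_0+\psi(v)s(Y_0)+\int_0^v\psi'(v-u)\big(g_u\,du+\sqrt2\,dB_u\big).$$

Pair this with $\Sigma(Y_0)V_0$ and take expectations. The first term contributes at most $k_t$. The score term and the Brownian term contribute zero. By Cauchy–Schwarz, the remaining term contributes at most $F_t/2$. Thus $\mathbb E_{\Gamma_0}J\le k_t+F_t/2$.

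**Total variation.** The measure $\min\{\Gamma,\Gamma^*,\Gamma_0\}\,\mathbf 1\{J\le6k/\delta\}$ lies below both $\Gamma_0$ and the measure of accepted paths. By Pinsker's and Markov's inequalities, its mass is at least $1-\delta_t$, where

$$\delta_t=\frac2N\sqrt{\frac{F_t}{24}}+\frac{\delta\,(k_t+F_t/2)}{6k}.$$

By (3), $\operatorname{avg}\delta_t\le\delta$. Projecting onto the endpoints proves the total variation claim.

**Jump size.** Equation (4) and the bound $\mathbb E|s|^2\le d$ give

$$\mathbb E\langle V_0,V_v\rangle=e^{-v}d+\int_0^ve^{-(v-u)}\,\mathbb E\langle V_0,s(Y_u)\rangle\,du\ge(2e^{-v}-1)\,d .$$

Therefore

$$\mathbb E|Y_1-Y_0|^2\ge2d\int_0^1(1-v)(2e^{-v}-1)\,dv=(4/e-1)\,d.$$

Also $\mathbb E|Y_1-Y_0|^4\le\mathbb E|V_0|^4\le3d^2$. Removing mass $\delta_t$ from $\Gamma_0$ thus lowers the second moment by at most $d\sqrt{3\delta_t}$. For $\delta=1/100$, the average squared jump is at least $(4/e-1-\sqrt{0.03})\,d\ge d/4$. ∎
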